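# On the exact accuracy of the diffusion approximation of nonconvex stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately Stochastic Gradient Descent (SGD) is described by its approximating diffusion, as a function of the stepsize $\eta$, the dimension $d$ and the number $s$ of derivatives of the loss. Neither convexity nor nondegenerate noise is assumed. For $2<s\le4$ our upper and lower bounds on the worst-case weak error agree up to constants independent of $\eta$ and $d$. For $s=2$ they agree up to logarithms. Weak order two holds with four derivatives and a dimension-free constant, and it fails with fewer derivatives. For losses with Lipschitz Hessian the error is of order $\min(\eta^{3/2}d^{1/4},\eta^{4/3})$. We also couple the two trajectories to within $\eta\sqrt d\log^3(1/\eta)$, which is optimal up to the logarithm.

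## 1 Introduction

Stochastic Gradient Descent (SGD) is the standard method for minimizing nonconvex losses with many parameters. Much of our understanding of its dynamics comes from replacing the iteration by a diffusion process with small noise. To rely on this replacement, one must know how its error depends on the stepsize $\eta$, the dimension $d$ and the smoothness of the loss.

The second-order diffusion model is due to Li, Tai and E [16]. Hu, Li, Li and Liu [13, Theorem 1] proved that its weak error is $O(\eta^2)$ on bounded time intervals, for losses with seven bounded derivatives and test functions with six. They note in their Appendix A that the constant may depend on the dimension. Later work treats multi-point motions [12], explicit error terms [17], unbounded times under strong convexity [4, 9, 15] and pathwise comparisons [10].

Two papers are closest to ours. Li and Wang [15] observe, for smooth strongly convex problems, that the one-step error involves only four derivatives. Cerrai, Li, Nair and Yoon [5] obtain order two in Hilbert space, between SGD and a time discretization of the diffusion. Nonconvex optimization, however, is usually analyzed under a Lipschitz gradient or a Lipschitz Hessian, as in [11]. We know of no published determination of the error under these assumptions.

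In this paper we find the worst-case error on the whole Hölder scale between two and four derivatives (Theorem 1). At the integer points the result reads as follows.

| Regularity of the losses | Worst-case weak error |
|---|---|
| Lipschitz gradient | $\min(\eta\,d^{1/2},\ \eta^{1/2})$, up to logarithms |
| Lipschitz Hessian | $\min(\eta^{3/2}d^{1/4},\ \eta^{4/3})$ |
| Lipschitz third derivative | $\eta^2$, uniformly in $d$ |

The last line contains [13, Theorem 1]. The exponent $4/3$ depends on the drift being a gradient. For general vector fields of the same regularity, the error can be of order $\eta$. Theorem 2 adds a pathwise approximation that needs only Lipschitz gradients.

The proofs use two Gaussian approximations for sums of $n$ independent bounded vectors with arbitrary covariance. The first is the Wasserstein bound of Zhai [20] without its factor $\log n$. That factor was reduced to $\sqrt{\log n}$ in [8], and removed for isotropic summands by Bonis [3]. The second is a coupling of Komlós–Major–Tusnády type [14] with error $\sqrt d\log^3n$. Zaitsev's theorem [19] has a single logarithm but a higher power of $d$, and Chatterjee [6] obtained one-dimensional couplings by Stein's method. We use Bonis's Hermite expansion for exchangeable pairs. Our addition is to split each summand into scales and integrate by parts only along the coarser pieces.

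Theorem 1 concerns a fixed time interval. Its lower bounds are for the worst loss in a class, and that loss depends on $\eta$ and $d$.

Section 2 fixes the setting. Section 3 states the theorems and proves the upper bounds, and Section 4 proves the lower bounds. The Gaussian approximations are proved in Appendix A.

## 2 Background

Let $f(x;\zeta)$ be a stochastic loss on $\mathbb R^d$ and let $F=\mathbb Ef(\cdot;\zeta)$. Given i.i.d. samples $\zeta_k$ and a point $x_0$, SGD is the iteration
$$x_k=x_{k-1}-\eta\nabla f(x_{k-1};\zeta_k).\tag{2.1}$$
Write $v=-\nabla F$, $G=\nabla F-\nabla f$, $\Sigma=\mathbb E\,GG^\top$ and $\mathbf S=\Sigma^{1/2}$. The diffusion of [13, 16] is
$$dX=b(X)\,dt+\sqrt\eta\,\mathbf S(X)\,dB,\qquad X(0)=x_0,\tag{2.2}$$
where $b=-\nabla F-\frac\eta4\nabla|\nabla F|^2=v-\frac\eta2Dv\,v$.

**Notational Conventions.** We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms and $\|\cdot\|$ for the operator norm of a multilinear map. For random variables, $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. If $r=j+\alpha$ with an integer $j\ge0$ and $0<\alpha\le1$, put
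$$[h]_r=\sup_{x\ne y}\frac{\|D^jh(x)-D^jh(y)\|}{|x-y|^\alpha},\qquad [h]_0=\sup|h|,\qquad \|h\|_{C^r}=[h]_r+\sum_{i=0}^j[h]_i .$$
Fix $L,T>0$ and set
$$n=\lfloor T/\eta\rfloor,\qquad d_\eta=\min(d,1/\eta),\qquad \epsilon=\eta\sqrt{d_\eta},\qquad y^*=\max_{k\le n}|y_k|.$$
Constants $c,C$ may depend on $s,L,T$ and on the order of a moment. They never depend on $\eta$ or $d$.

**Definition 1.** *For $2\le s\le4$, the class $\mathcal F_s(d)$ consists of the stochastic losses on $\mathbb R^d$ with $\sup_\zeta\|\nabla f(\cdot;\zeta)\|_{C^{s-1}}\le L$.*

The Araki–Yamagami inequality [2] states that $|(A^*A)^{1/2}-(B^*B)^{1/2}|\le\sqrt2\,|A-B|$. Applied to the operators $e\mapsto e\cdot G(x;\cdot)$, it gives $|\mathbf S(x)-\mathbf S(y)|\le C|x-y|$. Also $|\mathbf S|\le C$.

For $s=2$ the correction in $b$ need not be defined, and we take $b=v$. For $2<s<3$ the coefficients are bounded and continuous, and our results hold for every weak solution of (2.2).

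## 3 Diffusion approximation under limited smoothness

### 3.1 Weak and pathwise accuracy

**Definition 2.** *The worst-case weak error is*
$$\mathcal E_s(\eta,d)=\sup\big|\mathbb E\varphi(x_k)-\mathbb E\varphi(X(k\eta))\big|,$$
*where the supremum runs over $f\in\mathcal F_s(d)$, $x_0\in\mathbb R^d$, $k\le n$ and $\|\varphi\|_{C^3}\le1$.*

Define
$$R_s(\eta,d)=\begin{cases}\min\Big\{\eta^{s/2}\,d_\eta^{\frac12-\frac{(s-2)^2}{2(s-1)}},\ \big(\eta^{s+1}d_\eta^{\,3-s}\big)^{\frac{s-1}{2s}}\Big\},&2\le s\le3,\\[2mm]\min\big\{\eta^{s/2}d^{(4-s)/4},\ \eta^{2(s-1)/3}\big\},&3\le s\le4.\end{cases}\tag{3.1}$$

**Theorem 1.** *Let $2<s\le4$. There are $c,C,\eta_0>0$, depending only on $s,L,T$, such that for all $\eta\le\eta_0$ and $d\ge2$,*
$$c\,R_s(\eta,d)\le\mathcal E_s(\eta,d)\le C\,R_s(\eta,d).$$
*For $s=2$ the same holds with $c\log^{-3}(1/\eta)$ and $C\log^3(1/\eta)$ in place of $c$ and $C$. The upper bounds also hold for $d=1$.*

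Thus the weak order in a fixed dimension is $s/2$. The order that holds uniformly in the dimension is $(s-1)^2/s$ for $s\le3$, and $2(s-1)/3$ for $s\ge3$.

**Theorem 2.** *Let $f\in\mathcal F_s(d)$ with $s\ge2$, and let $\gamma\in[0,L]$ be such that $F+\frac\gamma2|x|^2$ is convex. (One can always take $\gamma=L$.) For all $T>0$ and $\eta\le\min(1,1/L,T)$, there is a coupling of (2.1) and (2.2) with*
$$\Big\|\max_{k\le n}|x_k-X(k\eta)|\Big\|_2\le C_L(1+T)^3e^{\gamma T}\,\eta\sqrt{d_\eta}\,\log^3(2n),\tag{3.2}$$
*where $C_L$ depends only on $L$. For fixed $T$ and $\eta\le\eta_0$, there is $f\in\mathcal F_4(d)$ for which every coupling has $\mathbb E|x_n-X(n\eta)|\ge c\,\eta\sqrt{d_\eta}$.*

### 3.2 Auxiliary results

The constants in the next three propositions are absolute. In Propositions 1 and 3, $\Xi$ is a sum of $n$ independent centered vectors $\xi_i\in\mathbb R^d$ with $|\xi_i|\le1$, and $Z$ is a centered Gaussian vector with the same covariance.

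**Proposition 1.** *There is a coupling with $\|\Xi-Z\|_2\le C\sqrt d$.*

**Proposition 2.** *Let $g_1,\dots,g_n$ be centered $\mathbb R^d$-valued functions of $\zeta$ with $|g_l|\le1$ and $|g_l-g_{l'}|\le|l-l'|/n$. Let $Z_l$ be independent centered Gaussian vectors with the covariances of $g_l(\zeta)$. There is a coupling with*
$$\Big\|\max_{k\le n}\Big|\sum_{l\le k}\big(g_l(\zeta_l)-Z_l\big)\Big|\Big\|_2\le C\sqrt d\,\log^3(2n).$$

**Proposition 3.** *For $2<q\le3$,*
$$|\mathbb Eh(\Xi)-\mathbb Eh(Z)|\le C[h]_q\,n^{(q-1)/2}\min(d,n)^{(3-q)/2}.$$

The next lemma exploits the gradient structure. A directional derivative can be smoothed by a difference quotient, at a cost that does not depend on $d$.

**Lemma 1.** *Let $2<s\le4$, $q=\min(s,3)$ and $[F]_s\le L$. For every unit vector $e$ and every $\theta>0$ we can write $\partial_eF=h_1+h_2$ with*
$$[h_1]_0\le C\theta^{s-1},\qquad[h_1]_1\le C\theta^{s-2},\qquad[h_2]_q\le C\theta^{s-1-q}.$$

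*Proof.* Take
$$h_2(x)=\frac{8F(x+\theta e)-8F(x-\theta e)-F(x+2\theta e)+F(x-2\theta e)}{12\theta}.$$
This formula differentiates polynomials of degree at most four exactly. Taylor's formula for $F$ and for $\nabla F$ therefore gives the two bounds on $h_1$. If $s\le3$, then $[h_2]_s\le C[F]_s/\theta$. If $s>3$, the differences of $D^3F$ that occur in $D^3h_2$ are $O(\theta^{s-3})$. □

We now put both processes in a common form. Let $\bar x_{k+1}=\bar x_k+\eta v(\bar x_k)$, with $\bar x_0=x_0$, and let $r=\min(s-1,2)$. For SGD and for the diffusion, respectively, put
$$z_k=x_k,\qquad\nu_{k+1}=\eta\,G(\bar x_k;\zeta_{k+1});$$
$$z_k=X(k\eta),\qquad\nu_{k+1}=\sqrt\eta\,\mathbf S(\bar x_k)\big(B_{(k+1)\eta}-B_{k\eta}\big).$$
Let $y_k=z_k-\bar x_k$. When both processes occur in one formula, a prime marks the diffusion.

**Lemma 2.** *For either process,*
$$z_{k+1}=z_k+\eta v(z_k)+\nu_{k+1}+\mu_{k+1}+\beta_k,\tag{3.3}$$
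*where $\beta_k$ is known at step $k$, $\mu_{k+1}$ is a martingale difference, and*
$$|\beta_k|\le C\eta^{1+r},\qquad\|\nu_{k+1}+\mu_{k+1}\|_p\le C\eta,\qquad\|\mu_{k+1}\|_p\le C\eta(\|y_k\|_p+\eta).$$
*For every quadratic form $Q$ with $\|Q\|\le1$,*
$$\mathbb EQ(\nu_{k+1}+\mu_{k+1})=\eta^2\,\mathbb E\operatorname{tr}(Q\Sigma(z_k))+O(\eta^3).\tag{3.4}$$
*The constants depend only on $L$ and $p\ge2$.*

*Proof.* For SGD, take $\beta_k=0$ and $\mu_{k+1}=\eta G(z_k;\zeta_{k+1})-\nu_{k+1}$.

For the diffusion, let $\mathbb E_k$ be conditional expectation at time $k\eta$, and put $\beta_k=\mathbb E_kz_{k+1}-z_k-\eta v(z_k)$. The Burkholder–Davis–Gundy (BDG) inequality has dimension-free constants. It shows that $X(k\eta+t)-z_k=O(\eta)$ in conditional $L^p$ for $t\le\eta$. Hence, in $L^p$,
$$\nu_{k+1}+\mu_{k+1}=z_{k+1}-\mathbb E_kz_{k+1}=\sqrt\eta\,\mathbf S(z_k)(B_{(k+1)\eta}-B_{k\eta})+O(\eta^2),$$
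and $|\beta_k|\le C\eta^2$. It remains to improve the last bound when $s>2$. In that case
$$\mathbb E_kv(X(k\eta+t))=v(z_k)+t\,(Dv\,v)(z_k)+O(\eta^r),$$
$$\eta\,\mathbb E_k(Dv\,v)(X(k\eta+t))=\eta\,(Dv\,v)(z_k)+O(\eta^r).$$
When $b$ is integrated over $0\le t\le\eta$, the terms containing $Dv\,v$ cancel. □

Below we write $M_k=\sum_{j<k}(\mu_{j+1}+\beta_j)$.

### 3.3 The upper bounds

*Proof of (3.2).* In this proof the constants depend only on $L$. If $d\le1/\eta$, apply Proposition 2 to $g_l=G(\bar x_{l-1};\cdot)/(2L(1+LT))$. Otherwise take any coupling and use Doob's inequality. In both cases,
$$\Big\|\max_{k\le n}\Big|\sum_{j\le k}(\nu_j-\nu_j')\Big|\Big\|_2\le C(1+T)\,\epsilon\log^3(2n).\tag{3.5}$$
Couple the processes by drawing each from its conditional law given its own sequence $\nu$.

The map $\Phi=\mathrm{id}+\eta v$ is $(1+\gamma\eta)$-Lipschitz, because $-\gamma I\le\nabla^2F\le LI$ almost everywhere. By Lemma 2,
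$$\|y_{k+1}\|_2^2\le\big((1+\gamma\eta)\|y_k\|_2+C\eta^2\big)^2+C\eta^2.$$
Hence $\|y_k\|_2\le C(1+T)\sqrt\eta\,e^{\gamma k\eta}$, and Doob's inequality gives
$$\Big\|\max_{j\le k}|M_j|\Big\|_2\le C(1+T)^2\eta\,e^{\gamma k\eta}.\tag{3.6}$$
This bound concerns each process separately, so it holds under the coupling.

Let $w_k=\sum_{j\le k}(\nu_j-\nu_j')+M_k-M_k'$ and $e_k=z_k-z_k'-w_k$. By (3.3),
$$e_{k+1}=\Phi(z_k-w_k)-\Phi(z_k')+\eta\big(v(z_k)-v(z_k-w_k)\big),$$
so $|e_{k+1}|\le(1+\gamma\eta)|e_k|+L\eta|w_k|$. Therefore
$$(z-z')^*\le w^*+L\eta\sum_{k<n}e^{\gamma(T-k\eta)}|w_k|.$$
Now use (3.5) and (3.6). □

*Proof of the upper bound in Theorem 1.* Since $R_2=\epsilon$, the case $s=2$ follows from (3.2). Let $s>2$, and note that $R_s\ge\eta^{s/2}$. Define
$$\ell_0=0,\qquad\ell_{k+1}=(I+\eta Dv(\bar x_k))\ell_k+\nu_{k+1},\qquad N_k=y_k-\ell_k,$$
$$\rho_k(y)=v(\bar x_k+y)-v(\bar x_k)-Dv(\bar x_k)y.$$
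Then $[\rho_k]_r\le L$, $\|D\rho_k(y)\|\le L|y|^{r-1}$, and
$$N_k=\eta\sum_{j<k}\big(Dv(\bar x_j)N_j+\rho_j(y_j)\big)+M_k.\tag{3.7}$$
Lemma 2, the BDG inequality and Gronwall's lemma give, in this order,
$$\|y^*\|_p+\|\ell^*\|_p\le C\eta^{1/2},\qquad\|M^*\|_p\le C\eta,\qquad\|N^*\|_p\le C\eta^{r/2}.\tag{3.8}$$
Write $\mathsf D_k(h)=\mathbb Eh(y_k)-\mathbb Eh(y_k')$.

*Step 1: the linearized processes.* The vector $\ell_k$ is a sum of at most $n$ independent centered vectors of length $O(\eta)$. The vector $\ell_k'$ is Gaussian with the same mean and covariance. Propositions 1 and 3, together with (3.8) when $d>1/\eta$, give
$$|\mathbb Eh(\ell_k)-\mathbb Eh(\ell_k')|\le C\min\big\{[h]_0,\ \epsilon[h]_1,\ \eta^{(q+1)/2}d_\eta^{(3-q)/2}[h]_q\big\}\tag{3.9}$$
for $2<q\le3$. Apply this to the two parts in Lemma 1, with $q=\min(s,3)$, and take the supremum over $e$. For every $\theta>0$,
$$|\mathbb Ev(\bar x_k+\ell_k)-\mathbb Ev(\bar x_k+\ell_k')|\le C\theta^{s-2}\min(\theta,\epsilon)+C\theta^{s-1-q}\eta^{(q+1)/2}d_\eta^{(3-q)/2}.$$
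For $s\ge3$, choose $\theta=\eta^{1/2}d^{-1/4}$ or $\theta=\eta^{2/3}$. For $s\le3$, put
$$\theta_0=\eta^{1/2}d_\eta^{-\frac{s-2}{2(s-1)}},\qquad\text{so that}\qquad R_s=\begin{cases}\theta_0^{s-2}\epsilon,&\epsilon\le\theta_0,\\(\theta_0^{s-1}\epsilon)^{(s-1)/s},&\epsilon\ge\theta_0,\end{cases}\tag{3.10}$$
and choose $\theta=\theta_0$ or $\theta=(\theta_0^{s-1}\epsilon)^{1/s}$. In all cases,
$$|\mathbb Ev(\bar x_k+\ell_k)-\mathbb Ev(\bar x_k+\ell_k')|\le CR_s.\tag{3.11}$$

*Step 2: cubic remainders.* Suppose that $[h]_3\le C$, $Dh(0)=0$ and $D^2h(0)=0$. Then
$$\mathbb E|h(y_k)-h(\ell_k)|\le C\,\mathbb E(|y_k|+|\ell_k|)^2|N_k|\le C\eta^{1+r/2}.$$
With (3.9) for $q=3$, this gives $|\mathsf D_k(h)|\le C\eta^{s/2}$.

*Step 3: quadratic forms.* We claim that $a_k:=\sup_{\|Q\|\le1}|\mathsf D_k(Q)|\le C\eta^{s/2}$. For $s\le3$ this follows from $\mathbb EQ(\ell_k)=\mathbb EQ(\ell_k')$ and $\mathbb E|Q(y_k)-Q(\ell_k)|\le C\eta^{(1+r)/2}$.

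Let $s>3$. The function $\operatorname{tr}(Q\Sigma)=\mathbb EQ(G)$ has $C^2$ norm at most $C$, and $|\mathbb Ey_k|=|\mathbb EN_k|\le C\eta$. So the right side of (3.4) equals $\eta^2\operatorname{tr}(Q\Sigma(\bar x_k))+O(\eta^3)$ for both processes. Writing $Q(\cdot,\cdot)$ for the associated bilinear form, we get from (3.3)
$$\mathsf D_{k+1}(Q)=\mathsf D_k(Q)+2\eta\,\mathsf D_k\big(Q(y,v(\bar x_k+y)-v(\bar x_k))\big)+O(\eta^3).$$
The function in the middle term is
$$Q(y,Dv(\bar x_k)y)+\tfrac12Q(y,D^2v(\bar x_k)[y,y])+O(|y|^s).$$
Step 2 applies to its cubic part. Thus $a_{k+1}\le(1+C\eta)a_k+C\eta^{1+s/2}$, which proves the claim.

*Step 4: the nonlinear part of the drift.* We claim that $|\mathsf D_k(\rho_k)|\le CR_s$.

If $s>3$, Step 3 handles the quadratic Taylor term of $e\cdot\rho_k$ for each unit vector $e$. The remainder has derivative $O(|y|^{s-2})$, so replacing $y_k$ by $\ell_k$ in it costs $C\eta^{(s-2)/2}\eta$. Since $\ell_k$ and $\ell_k'$ have the same first two moments, (3.11) finishes this case.

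If $s\le3$, then $r=s-1$. Put $\Upsilon=\rho_k(\ell_k+N_k)-\rho_k(\ell_k)$. By (3.11), it suffices to bound $|\mathbb E\Upsilon-\mathbb E\Upsilon'|$. From (3.8),
$$\mathbb E|\Upsilon|+\mathbb E|\Upsilon'|\le C\eta^{r-1/2}.$$
This is enough when $s=3$. It is also enough when $\epsilon\ge\theta_0$, because then $R_s\ge\theta_0^r\ge\eta^{r-1/2}$.

In the remaining case we use the coupling of Theorem 2. Under it, $(y-y')^*$ and $(\ell-\ell')^*$ are $O(\epsilon\log^3(2n))$ in $L^2$, by (3.2) and (3.5). Changing first $\ell_k$ and then $N_k$ gives
$$|\Upsilon-\Upsilon'|\le C|N_k|^{r-1}|\ell_k-\ell_k'|+C(|\ell_k'|+|N_k|+|N_k'|)^{r-1}|N_k-N_k'|.$$
By (3.7) and Gronwall's lemma,
$$|N_k-N_k'|\le C(y^*+y'^*)^{r-1}(y-y')^*+C(M^*+M'^*).$$
Hölder's inequality and (3.8) now yield
$$\mathbb E|\Upsilon-\Upsilon'|\le C\eta^{r(r-1)/2}\,\epsilon\log^3(2n)+C\eta^{s/2}.$$
We have $\theta_0\ge\eta^{1-1/(2r)}$, and $1-1/(2r)<r/2$ because $r>1$. The first term is therefore at most $C\theta_0^{r-1}\epsilon=CR_s$.

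*Step 5: conclusion.* By (3.3), Step 4 and $r\ge s/2$,
$$|\mathbb Ey_{k+1}-\mathbb Ey_{k+1}'|\le(1+L\eta)|\mathbb Ey_k-\mathbb Ey_k'|+C\eta R_s.$$
So the means differ by at most $CR_s$. Expand $\varphi(\bar x_k+\cdot)$ to second order. The linear term has just been bounded, the quadratic term is covered by Step 3, and the remainder by Step 2. □

## 4 Effects of roughness and dimension

In this section we construct losses that attain the upper bounds. Fix a real random variable $\sigma$ with $|\sigma|\le L/2$, $\mathbb E\sigma=0$ and $\mathbb E\sigma^3>0$. Let $J$ be independent of $\sigma$ and uniform on $\{1,\dots,m\}$. Using independent copies of $(\sigma,J)$ and the standard basis $(e_i)$, put
$$S_k=\eta\sum_{j\le k}\sigma_je_{J_j}\in\mathbb R^m,\qquad\lambda=\sqrt{\eta/m}.$$
Let $Z_k$ be the centered Gaussian vector with the covariance of $S_k$. Its coordinates are independent. For each $k\le n$, Proposition 1 provides a coupling with
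$$\|S_k-Z_k\|_2\le C\eta\sqrt m.\tag{4.1}$$
We first find an odd function that detects the skewness of $S_k$.

**Lemma 3.** *Let $c_0>0$ and $\eta$ be small. Suppose $m\le c_0/\eta$ if $s\le3$, and $m\le\eta^{-2/3}$ if $s>3$. There are $\theta\le\sqrt\eta$ and an odd $\Psi\in C_b^\infty(\mathbb R^m)$ such that, with $\tau=\min(1,\eta\sqrt m/\theta)$,*
$$\|\Psi(\theta\,\cdot)\|_{C^s}\le C,\qquad\eta\sum_{k<n}\mathbb E\Psi(S_k)\ge c\tau,\qquad\theta^{s-1}\tau=R_s(\eta,m).$$

*Proof. Case $s\le3$.* Consider the odd, $1$-Lipschitz function
$$U(y)=-\frac\lambda{\sqrt m}\sum_{i=1}^m\sin(y_i/\lambda).$$
Put $w=\eta/\lambda=\sqrt{\eta m}\le\sqrt{c_0}$. Then
$$\mathbb EU(S_k)=-\lambda\sqrt m\,\operatorname{Im}\Big(1-\frac{w^2\mathbb E\sigma^2}{2m}-\mathrm i\,\frac{w^3\mathbb E\sigma^3}{6m}+O\Big(\frac{w^4}m\Big)\Big)^k.$$
Since $kw^2/m=k\eta\le T$, the modulus of the power is bounded below. Its argument is $-(1+O(w))\,k\eta\,w\,\mathbb E\sigma^3/6$. For small $c_0$ it follows that
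$$\mathbb EU(S_k)\ge c\,(k\eta)\,\eta\sqrt m.\tag{4.2}$$

With a constant $A\ge1$ to be chosen, set
$$\theta_0=\lambda m^{\frac1{2(s-1)}},\qquad\bar\theta=\max(\theta_0,\eta\sqrt m),\qquad\theta=(\bar\theta\,\theta_0^{s-1})^{1/s},\qquad\Psi=\sin\frac U{A\bar\theta}.$$
Then $\lambda\le\theta_0\le\theta\le\bar\theta\le\sqrt\eta$ and $\tau=\eta\sqrt m/\bar\theta$. Formula (3.10), in dimension $m$, gives $\theta^{s-1}\tau=R_s(\eta,m)$.

The function $\tilde U=U(\theta\,\cdot)/\bar\theta$ has $[\tilde U]_1\le1$. Its Hessian is diagonal, so $[\tilde U]_j\le2(\lambda/\theta)^{s-j}\le2$ for $j=2$ and $j=s$. This gives the bound on $\|\Psi(\theta\,\cdot)\|_{C^s}$.

We have $\|U(Z_k)\|_2\le\lambda$, and hence $\|U(S_k)\|_2\le C\bar\theta$ by (4.1). The odd function $\phi(x)=\sin x-x$ satisfies $|\phi(x)-\phi(x')|\le(|x|+|x'|)|x-x'|$. Odd functions of $Z_k$ have mean zero, so (4.1) gives
$$\Big|\mathbb E\Psi(S_k)-\frac{\mathbb EU(S_k)}{A\bar\theta}\Big|\le CA^{-2}\tau.$$
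By (4.2), the sum in the lemma is at least $(cA^{-1}-CA^{-2})\tau$. Fix $A$ large.

*Case $s>3$.* Let $\theta=\sqrt\eta\,m^{-1/4}$. Then $\tau=\eta\sqrt m/\theta=\eta^2/\theta^3\le1$ and $\theta^{s-1}\tau=R_s(\eta,m)$. Define
$$p_j(y)=\sum_i\Big(\frac{y_i}{A\theta}\Big)^j,\qquad\Psi=e^{-p_4}\sin p_3.$$
Write $|y|_4=(\sum y_i^4)^{1/4}$. All derivatives of positive order of $\sum y_i^3$ and $\sum y_i^4$ have operator norm at most $C(1+|y|_4^3)$. Because of the factor $e^{-p_4}$, each derivative of $\Psi(\theta\,\cdot)$ is bounded independently of $m$. Moreover,
$$\mathbb Ep_3(S_k)=A^{-3}(k\eta)\,\tau\,\mathbb E\sigma^3.$$

By Rosenthal's inequality (A.1), each coordinate of $S_k$ is $O(\lambda)$ in $L^{12}$. So $H=(|S_k|_4+|Z_k|_4)/(A\theta)$ satisfies $\|H\|_{12}\le C/A$. Put
$$\Lambda=\sum_{j=3,4}|p_j(S_k)-p_j(Z_k)|\le4(H^2+H^3)\frac{|S_k-Z_k|}{A\theta}.$$
By (4.1), $\|\Lambda\|_{4/3}\le CA^{-3}\tau$. Next put $\omega=\min(1,|p_3(Z_k)|+p_4(Z_k)+\Lambda)$. Independence of the coordinates of $Z_k$ gives $\mathbb E\omega\le CA^{-3}$, and so $\|\omega\|_4\le CA^{-3/4}$.

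As a function of $(p_3,p_4)$, the difference $\Psi-p_3$ has gradient at most $C\min(1,|p_3|+p_4)$. As a function of $y$ it is odd. Therefore
$$|\mathbb E\Psi(S_k)-\mathbb Ep_3(S_k)|\le C\,\mathbb E\omega\Lambda\le CA^{-15/4}\tau.$$
Again fix $A$ large. □

*Proof of the lower bounds.* For Theorem 2, take $f=-\sigma y_J$, $x_0=0$ and $m=\min(d,\lfloor c_0/\eta\rfloor)$. Under any coupling, $\mathbb E|S_n-Z_n|\ge\mathbb EU(S_n)$, and (4.2) applies.

For Theorem 1, let $m\le d-1$ be the largest integer allowed in Lemma 3. Then $R_s(\eta,m)\ge cR_s(\eta,d)$. We use coordinates $(u,y)\in\mathbb R\times\mathbb R^m$ and ignore the others. Fix an odd $\chi\in C_c^\infty(\mathbb R)$ with $\chi(u)=u$ on $[-1,1]$, and let
$$F(u,y)=-\kappa\,\theta^s\chi(u/\theta)\Psi(y),\qquad f=F-\sigma y_J,\qquad x_0=0,\qquad\varphi=\chi(u)/\|\chi\|_{C^3}.$$
For small $\kappa>0$ we have $f\in\mathcal F_s(d)$. The function $F$ is smooth and even, and $\Sigma$ is constant. The law of the diffusion is thus unique and symmetric, so $\mathbb E\varphi(X(t))=0$.

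For a path $w=(w_k)$ in $\mathbb R^m$, define
$$(u_k,y_k)=(0,w_k)+P_k,\qquad P_0=0,\qquad P_{k+1}=P_k-\eta\nabla F(u_k,y_k).$$
For $w=S$ this is SGD. The map $w\mapsto P_k$ is odd and bounded by $C\kappa\theta^{s-1}\le\theta$. By Gronwall's lemma it is $C\kappa\theta^{s-2}$-Lipschitz for the maximum norm. Since $|u_k|\le\theta$,
$$u_n=\kappa\theta^{s-1}\eta\sum_{k<n}\Psi(y_k).$$

Recall that $[\Psi]_1\le C/\theta$ and $[\Psi]_2\le C/\theta^2$. The odd functional $w\mapsto\Psi(y_k)-\Psi(w_k)$ is therefore bounded by $C\kappa\theta^{s-2}$ and is $C\kappa\theta^{s-3}$-Lipschitz. Its mean vanishes on a centered Gaussian path. By Proposition 2, its mean at $w=S$ is at most $C\kappa\theta^{s-2}\tau\log^3(2n)$ in absolute value. Lemma 3 now gives
$$\mathbb Eu_n\ge\kappa R_s(\eta,m)\big(c-C\kappa\theta^{s-2}\log^3(2n)\big).$$
If $s>2$, the bracket exceeds $c/2$ for small $\eta$, since $\theta\le\sqrt\eta$. If $s=2$, take $\kappa$ to be a small multiple of $\log^{-3}(2n)$. □

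**Remarks.**

(i) Replacing $\sigma$ by $-\sigma$ reverses the sign of $\mathbb Eu_n$ and preserves $F$ and all second moments of the noise. The lower bound therefore holds for every model built from these data, not only for (2.2).

(ii) The gradient structure is needed. The non-gradient field $(\sqrt\eta\,U(y),0)$ has bounded $C^2$ norm. With $m=\lfloor c_0/\eta\rfloor$, (4.2) shows that it produces an error of order $\eta$, which is much larger than $\eta^{4/3}$.

(iii) Smoothness of $G$ beyond a Lipschitz bound was used only in Step 3, for $s>3$. Without it, (3.8) and (3.9) still give $|\mathsf D_k(\operatorname{tr}Q\Sigma(\bar x_k+\cdot))|\le C\epsilon$, and the upper bound becomes $C(R_s+\eta^2\sqrt{d_\eta})$. In a fixed dimension, order two thus needs four derivatives of $F$ but only bounded Lipschitz gradients of the individual losses.

(iv) For fixed $d$ and $\gamma>0$, the bound (3.2) tends to zero when $T=a\gamma^{-1}\log(1/\eta)$ with $a<1$. By [13, Theorem 3], a nondegenerate diffusion started at a saddle with least Hessian eigenvalue $-\gamma_1$ has mean exit time asymptotic to $(2\gamma_1)^{-1}\log(1/\eta)$. If $\gamma<2\gamma_1$, the coupling outlasts this time.

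## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.

[2] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81, 1981.

[3] T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178, 2020.

[4] C.-E. Bréhier, M. Dambrine, and N. En-Nebbazi. Error analysis for stochastic gradient optimization schemes using modified equations. *arXiv:2411.05538*, 2024.

[5] S. Cerrai, Q. Li, A. Nair, and J. Yoon. Stochastic modified equations for stochastic gradient descent in infinite-dimensional Hilbert spaces. *arXiv:2604.10860*, 2026.

[6] S. Chatterjee. A new approach to strong embeddings. *Probability Theory and Related Fields*, 152, 2012.

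[7] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[8] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

[9] Y. Feng, T. Gao, L. Li, J.-G. Liu, and Y. Lu. Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. *arXiv:1902.00635*, 2019.

[10] X. Fontaine, V. De Bortoli, and A. Durmus. Convergence rates and approximation results for SGD and its continuous-time counterpart. *arXiv:2004.04193*, 2020.

[11] R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points – online stochastic gradient for tensor decomposition. In *COLT*, 2015.

[12] B. Gess, S. Kassing, and V. Konarovskyi. Stochastic modified flows, mean-field limits and dynamics of stochastic gradient descent. *arXiv:2302.07125*, 2023.

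[13] W. Hu, C. J. Li, L. Li, and J.-G. Liu. On the diffusion approximation of nonconvex stochastic gradient descent. *arXiv:1705.07562*, 2017.

[14] J. Komlós, P. Major, and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 1975.

[15] L. Li and Y. Wang. On uniform-in-time diffusion approximation for stochastic gradient descent. *arXiv:2207.04922*, 2022.

[16] Q. Li, C. Tai, and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. In *ICML*, 2017.

[17] S. Perko. Modified equations for stochastic optimization. *arXiv:2511.20322*, 2025.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

[19] A. Yu. Zaitsev. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM: Probability and Statistics*, 2, 1998.

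[20] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170, 2018.

## A On Gaussian approximation of sums of bounded vectors

All constants in this appendix are absolute. We use three known facts.

* *Rosenthal's inequality* [18, Theorem 4.1]. For independent bounded vectors $U_i$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum(U_i-\mathbb EU_i)\Big\|_p\le C\Big(p\sum\mathbb E|U_i|^2\Big)^{1/2}+Cp\max_i\|U_i\|_\infty.\tag{A.1}$$
* *Hermite expansion and hypercontractivity.* For a standard Gaussian vector $\mathsf N$, define symmetric tensors $H_r$ by $e^{a\cdot\mathsf N-|a|^2/2}=\sum_{r\ge0}\langle a^{\otimes r},H_r\rangle/r!$. For a deterministic vector-valued tensor $\mathsf T$ and $p\ge2$, one has $\|\mathsf T[H_r]\|_p\le p^{r/2}\sqrt{r!}\,|\mathsf T|$.
* *Superposition* [1, Theorem 8.2.1]. Suppose a weakly continuous curve of laws $(\mu_t)_{t\in[0,1]}$ solves the continuity equation with a velocity field $u_t\in L^2(\mu_t\,dt)$. Then there is a random absolutely continuous curve with marginals $\mu_t$ that solves $\dot w_t=u_t(w_t)$.

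Let $\xi_i=\xi_i(\zeta_i)$ be independent, bounded, centered vectors in a Euclidean space. Let $\Xi=\sum\xi_i$ have covariance $\Gamma$. Independently, take $Z\sim N(0,\Gamma)$ and $Y\sim N(0,A_0)$ with $A_0>0$, and put $A_t=A_0+t\Gamma$.

Let $\zeta_i'$ be independent copies of the $\zeta_i$, and set $\xi_i'=\xi_i(\zeta_i')$ and $\Delta_i=\xi_i'-\xi_i$. Choose any chain
$$0=\Delta_i^0,\ \Delta_i^1,\ \dots,\ \Delta_i^J=\Delta_i$$
of bounded functions of $(\zeta_i,\zeta_i')$. For a level $j$ and $t,u\in[0,1]$, put
$$\delta_i=\Delta_i^j-\Delta_i^{j-1},\qquad a_i=A_t^{-1/2}(\Delta_i^{j-1}+u\delta_i),$$
$$\mathsf T_1=\sum_i\big(\delta_i\otimes a_i-\mathbb E\,\delta_i\otimes a_i\big),\qquad\mathsf T_r=\sum_i\delta_i\otimes a_i^{\otimes r}\quad(r\ge2).$$

**Lemma 4.** *There is a coupling $(w_0,w_1)$ of the laws of $\Xi+Y$ and $Z+Y$ such that, for every linear map $\pi$ and every $p\ge2$,*
$$\|\pi(w_1-w_0)\|_p\le\sum_{j=1}^J\int_0^1\!\!\int_0^1\sum_{r\ge1}\frac{p^{r/2}}{\sqrt{r!}}\,\|\pi\mathsf T_r\|_p\,du\,dt.\tag{A.2}$$
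*Here $\pi$ acts on the first factor of $\mathsf T_r$.*

*Proof.* Let $\kappa=\sqrt{1-t}$ and $W=\kappa\Xi+A_t^{1/2}\mathsf N$, with $\mathsf N$ independent of the samples. For $h\in C_c^\infty$ and $0<t<1$,
$$2\frac d{dt}\mathbb Eh(W)=\mathbb E\operatorname{tr}\big(\Gamma D^2h(W)\big)-\kappa^{-1}\sum_i\mathbb E\,Dh(W)\xi_i.\tag{A.3}$$
The vectors $W+\kappa\Delta_i$ and $W$ have the same law, and $\mathbb E\,Dh(W)\xi_i'=0$. Therefore
$$\begin{aligned}\kappa^{-1}\mathbb E\,Dh(W)\xi_i&=\kappa^{-2}\,\mathbb E\big[h(W+\kappa\Delta_i)-h(W)-\kappa Dh(W)\Delta_i\big]\\&=\kappa^{-1}\sum_j\int_0^1\mathbb E\big[\big(Dh(W+\kappa A_t^{1/2}a_i)-Dh(W)\big)\delta_i\big]\,du\\&=\sum_j\int_0^1\mathbb E\Big[Dh(W)\delta_i\,\frac{e^{\kappa a_i\cdot\mathsf N-\kappa^2|a_i|^2/2}-1}\kappa\Big]du.\end{aligned}$$
The last line comes from shifting $\mathsf N$, conditionally on all the samples.

Next, $\Gamma=\frac12\sum_i\mathbb E\,\Delta_i\otimes\Delta_i$ is the symmetric part of $\sum_{i,j}\int_0^1\mathbb E\,\delta_i\otimes A_t^{1/2}a_i\,du$. Gaussian integration by parts turns the first term of (A.3) into
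$$\sum_{i,j}\int_0^1\mathbb E\big[Dh(W)\,(\mathbb E\,\delta_i\otimes a_i)\,\mathsf N\big]\,du.$$
Expanding the exponential, we obtain
$$\frac d{dt}\mathbb Eh(W)=\mathbb E\,Dh(W)V_t,\qquad V_t=-\frac12\sum_j\int_0^1\sum_{r\ge1}\frac{\kappa^{r-1}}{r!}\,\mathsf T_r[H_r]\,du.$$
The $a_i$ are uniformly bounded, so $V_t$ is bounded in $L^2$. Thus the laws of $W$ solve the continuity equation with velocity $\mathbb E[V_t\mid W]$. Superposition and Jensen's inequality give $\|\pi(w_1-w_0)\|_p\le\int_0^1\|\pi V_t\|_p\,dt$. Hypercontractivity, applied conditionally on the samples, gives (A.2). □

*Proof of Proposition 1.* Take $A_0=I$ and $p=2$. Cover the positive spectrum of $\Gamma$ by intervals $(\lambda_j/2,\lambda_j]$ with $\lambda_{j+1}=\lambda_j/2$. Let $\Pi_j$ be the corresponding spectral projections and $d_j$ their ranks. Choose $\Delta_i^j=(\Pi_1+\dots+\Pi_j)\Delta_i$.

For $\pi=\Pi_j$, only level $j$ contributes to (A.2). At that level,
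$$|a_i|^2\le\alpha^2:=\frac4{1+t\lambda_j/2},\qquad\sum_i\mathbb E\,\delta_i\otimes\delta_i\le2\lambda_j\Pi_j,\qquad\sum_i\mathbb E\,a_i\otimes a_i\le\frac2tI.$$
By independence,
$$\mathbb E|\mathsf T_r-\mathbb E\mathsf T_r|^2\le2\lambda_jd_j\alpha^{2r}.$$
We have $\mathbb E\mathsf T_1=0$ by definition, and $\mathbb E\mathsf T_2=0$ because $\Delta_i$ is symmetric.

Let $r\ge3$. For a unit vector $e$ and a tensor $U$ with $|U|=1$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_i\mathbb E\,(\delta_i\cdot e)\,U[a_i^{\otimes r}]\Big|^2\le2\lambda_j\,\alpha^{2r-2}\sum_i\mathbb E\,|U[a_i,\cdot\,]|^2\le\frac{4\lambda_j\alpha^{2r-2}}t.$$
Taking the supremum over $U$ and summing over a basis of the range of $\Pi_j$, we get $|\mathbb E\mathsf T_r|^2\le4\lambda_jd_j\alpha^{2r-2}/t$. Since $\alpha\le2$, (A.2) yields
$$\|\Pi_j(w_1-w_0)\|_2\le C\sqrt{d_j}\int_0^1\Big(\sqrt{\frac{\lambda_j}{1+t\lambda_j}}+\frac{\sqrt{\lambda_j}}{\sqrt t\,(1+t\lambda_j)}\Big)dt\le C\sqrt{d_j}.$$
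By (A.2), there is no displacement along $\ker\Gamma$. Summing the squares gives $\|w_1-w_0\|_2\le C\sqrt d$. By the triangle inequality for the Wasserstein distance, removing $Y$ at both ends costs $2\sqrt d$. □

*Proof of Proposition 2.* By repeating $g_n$, we may assume that $n=2^{J-1}$ and $|g_l-g_{l'}|\le2|l-l'|/n$. We work in $(\mathbb R^d)^n$. Let $\iota_l$ be the inclusion of the $l$th factor, and let $\pi_k$ be the sum of the first $k$ components. Take $\xi_i=\iota_ig_i(\zeta_i)$ and $p=J+1$.

For $Y$ we use the binary-tree noise of [7]:
$$\pi_kY=2p\sum_{I\ni k}\mathsf N_I.$$
Here $I$ runs over the dyadic intervals in $\{1,\dots,n\}$, including singletons, and the $\mathsf N_I$ are independent standard Gaussian vectors in $\mathbb R^d$. Then $\|\pi_kY\|_p\le Cp^2\sqrt d$. Each set $\{l,\dots,n\}$ is a disjoint union of at most $J$ dyadic intervals, so
$$|A_0^{-1/2}\iota_lz|\le\frac{|z|}{2\sqrt p}.\tag{A.4}$$

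Let $I_j(i)$ be the dyadic interval of length $n2^{1-j}$ that contains $i$. Choose
$$\Delta_i^j=\frac1{|I_j(i)|}\sum_{l\in I_j(i)}\iota_l\big(g_l(\zeta_i')-g_l(\zeta_i)\big),\qquad1\le j\le J.$$
By (A.4), $|a_i|\le p^{-1/2}$. The covariance $\Gamma$ is block diagonal. For an interval $I'$ of level $j$, let $\Gamma_{I'}$ be the part of $\Gamma$ on $I'$. Then
$$\sum_{i\in I'}\mathbb E\,\Delta_i^j\otimes\Delta_i^j\le2\Gamma_{I'},\qquad\sum_{i\in I'}\mathbb E|\Gamma^{-1/2}\Delta_i^j|^2\le2d.\tag{A.5}$$
The first bound is Jensen's inequality. In the second, the inverse is taken on the range of $\Gamma$, and the sum is twice the average rank of the blocks in $I'$.

Fix a level $j$, and group the indices $i$ by $I=I_{j-1}(i)$. For $j=1$ there is one group, $I=\{1,\dots,n\}$. For $i\in I$,
$$|\pi_k\delta_i|\le\begin{cases}0,&k<\min I,\\4,&k\in I,\\4|I|/n,&k>\max I.\end{cases}$$
In the last case, $\pi_k\delta_i$ is a difference of two averages of $g_l(\zeta_i')-g_l(\zeta_i)$ over subsets of $I$. These bounds sum to at most $8$ over the groups. It therefore suffices to treat one group, with $\pi_k\delta_i$ replaced by its rescaling $b_i$, where $|b_i|\le1$.

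Put $\hat K=\sum_{i\in I}a_i\otimes a_i$ and $K=\mathbb E\hat K$. By (A.5) and convexity, $\|K\|\le2/t$ and $\operatorname{tr}K\le4d/t$. Also $\operatorname{tr}K\le n$. Hence
$$|K|+\sqrt{\operatorname{tr}K}+1\le C\psi(t),\qquad\psi(t):=\min(\sqrt d/t,\,n).$$
Inequality (A.1) gives
$$\|\hat K\|_p\le C\psi(t),\qquad\Big\|\sum_{i\in I}(b_i\otimes a_i-\mathbb E\,b_i\otimes a_i)\Big\|_p\le C\sqrt p\,\psi(t).$$
For $r\ge2$,
$$\Big|\sum_{i\in I}b_i\otimes a_i^{\otimes r}\Big|^2=\sum_{i,i'\in I}(b_i\cdot b_{i'})(a_i\cdot a_{i'})^r\le p^{2-r}|\hat K|^2.$$
The sum over $r$ in (A.2) is thus at most $Cp\,\psi(t)$.

There are $J\le p$ levels, and $\int_0^1\psi\,dt\le Cp\sqrt d$. So $\|\pi_k(w_1-w_0)\|_p\le Cp^3\sqrt d$ for every $k$. Taking the maximum over $k$ costs a factor $n^{1/p}\le2$. Removing $Y$ at both ends costs $Cp^2\sqrt d$. □

*Proof of Proposition 3.* Let $\kappa=\sqrt{1-t}$, $h_t=\mathbb Eh(\cdot+\sqrt tZ)$ and $\Xi_i=\Xi-\xi_i$. As in (A.3),
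$$2\frac d{dt}\mathbb Eh_t(\kappa\Xi)=\sum_i\mathbb E\Big[D^2h_t(\kappa\Xi)[\xi_i',\xi_i']-\int_0^1D^2h_t(\kappa\Xi_i+u\kappa\xi_i)[\xi_i,\xi_i]\,du\Big].$$
The right side would vanish if both Hessians were evaluated at $\kappa\Xi_i$. Its absolute value is therefore at most $2\sum_i\mathbb E\,\omega(\xi_i)$, where
$$\omega(z)=\sup_{x,\ 0\le u\le1}\|D^2h_t(x+uz)-D^2h_t(x)\|.$$
For $|z|\le1$ we have $\omega(z)\le[h]_q$. This proves the proposition when $d\ge n$.

Now let $z\ne0$ lie in the range of $\Gamma$, with $|z|\le1$, and put $a=|(t\Gamma)^{-1/2}z|$. Since $t\Gamma\ge zz^\top/a^2$, the vector $\sqrt tZ$ has an independent summand $\mathsf Nz/a$, with $\mathsf N$ a scalar standard Gaussian variable. The function $\phi(w)=D^2h(x+wz/a)$ has Hölder exponent $q-2$ and Hölder constant at most $[h]_qa^{2-q}$. Hence
$$\Big\|\frac d{dw}\mathbb E\phi(w+\mathsf N)\Big\|=\big\|\mathbb E(\phi(w+\mathsf N)-\phi(w))\mathsf N\big\|\le[h]_qa^{2-q}.$$
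A shift by $uz$ changes $w$ by at most $a$, so $\omega(z)\le[h]_qa^{3-q}$.

Finally, $\sum_i\mathbb E|\Gamma^{-1/2}\xi_i|^2\le d$, and Jensen's inequality gives
$$\sum_i\mathbb E\,\omega(\xi_i)\le[h]_q\,n\Big(\frac d{nt}\Big)^{(3-q)/2}.$$
Integrating over $0<t<1$ completes the proof. □
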